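# Which varieties have lifts without false local minima?

Claude

*Autonomous unpublished manuscript*

## Abstract

A function on a singular variety can be minimized through a parametrization by a manifold, called a lift. A lift may have local minima that do not correspond to local minima on the variety. For bounded-rank matrices, Levin's thesis removes them by adding a regularizer to the cost. Among real varieties whose nonsingular points are dense, we determine all those for which this can be done with a real analytic lift and a smooth regularizer. The criterion is that any two real points in a fibre of a resolution of singularities are joined by a chain of real rational curves in that fibre, with length and degrees bounded over compact sets. Our lifts may be disconnected and our regularizers are not coercive, so the result concerns landscapes and not the convergence of algorithms.

When the criterion holds, critical points of sufficiently high order on each component of our lift map to critical points of any prescribed order. When two real points of the fibre over $x$ are joined by no chain, every $C^\infty$ lift fails: each preimage of $x$ is critical to all orders for some polynomial cost of which $x$ is not a local minimum.

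Finally, we consider the cone over a smooth, geometrically irreducible projective variety of positive dimension with real points. It has an analytic lift without false local minima, with no regularizer at all, if and only if the projective variety is rationally connected and the punctured real cone is connected.

# Chapter 1. Lifts of varieties: background and results

## 1.1 Introduction

Suppose a cost $f$ must be minimized over a singular real variety $X\subset\mathbb R^n$. Given a smooth surjection $\varphi\colon M\to X$ from a manifold, called a *lift*, we can minimize $f\circ\varphi$ instead. The risk is a false local minimum: a local minimum on $M$ whose image is not one on $X$.

For bounded-rank matrices and the lift $(L,R)\mapsto LR^T$, Levin [12, Props. 2.40, 2.42] removed this risk by adapting a regularizer of Zhu et al. [19]. Every critical point of

$$f(LR^T)+\tfrac{\lambda}{8}\|L^TL-R^TR\|_F^4,\qquad\lambda>0,$$

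satisfies $L^TL=R^TR$, and it is a local minimum exactly when $LR^T$ is a local minimum of $f$. Second order critical points also map to stationary points, as in [6]. First order critical points do not suffice, on any lift, once some tangent cone is nonlinear [12, Cor. 2.7]. The positive results rely on the singular value decomposition. The thesis asks for constructions that work for other varieties, and for obstructions beyond first order.

One line of later work analyzes a given lift. Levin, Kileel and Boumal [13] proved that a lift creates no false local minima exactly when it is open, and asked which sets admit good lifts at all. Yang, Gao and Yuan [18] characterized the lifts that preserve second order stationarity. They also proved that fourth order points of the Burer–Monteiro lift map to second order points.

A second line studies images of analytic maps. Fernando [5] characterized the Nash images of Euclidean spaces, with no openness requirement. Joiţa and Tibăr [8] gave a criterion for a given holomorphic germ to be locally open.

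We solve the existence problem. Levin's guarantee on local minima extends to exactly those varieties whose resolutions have enough real rational curves in their fibres. The main tool is a lemma that glues parametrizations along a common arc. It is modelled on Kollár's smoothing of combs with Galois conjugate teeth [11], with Tougeron's implicit function theorem [17] in place of deformation theory.

## 1.2 Preliminaries

### 1.2.1 Optimality conditions

We measure criticality by growth, as in [1].

**Definition 1.** A point $s\in S$ is *$k$-critical* for a function $h$ on $S$ if $h(s')\ge h(s)-o(|s'-s|^k)$ as $s'\to s$ in $S$. A smooth map $\varphi$ into $X$ satisfies *$k\Rightarrow\ell$ at $y$* if, for every polynomial $f$ such that $y$ is $k$-critical for $f\circ\varphi$, the point $\varphi(y)$ is $\ell$-critical for $f$ on $X$.

On manifolds we use charts, and for smooth costs the cases $k=1,2$ are the usual conditions. On $X$, again for smooth costs, 1-criticality is stationarity with respect to the tangent cone, and 2-criticality implies the second order condition [12, Eq. (1.24)].

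### 1.2.2 Regularized lifts

Manifolds are second countable. Unless stated otherwise, their components may have different dimensions.

**Definition 2.** A *regularized lift* is a lift $\varphi\colon M\to X$ together with a smooth $\rho\colon M\to[0,\infty)$ whose zero set $B$ satisfies $\varphi(B)=X$. Put $g=f\circ\varphi+\rho$. The regularized lift is *matching* if:

- **(M1)** for every smooth $f$, all 1-critical points of $g$ lie in $B$;
- **(M2)** for every continuous $f$, a point $y\in B$ is a local minimum of $g$ if and only if $\varphi(y)$ is a local minimum of $f$.

Levin's theorem says that his regularized factorization is matching. For $\rho=0$ we recover the Matching Local Minima Property (MLMP) of [12].

### 1.2.3 Resolutions and chains

Throughout, $V\subset\mathbb A^n$ is a reduced real algebraic variety. The set $X$ is a union of connected components of $V(\mathbb R)$ in which the nonsingular points of $V$ are dense. Sec. 2.1 shows that density costs no generality.

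By Hironaka [7], there are polynomials $P=(P_0,\dots,P_{n'})$, not all zero on any component of $V$, such that the closure $Y\subset V\times\mathbb P^{n'}$ of the graph of $[P]$ is smooth. The projection $\pi\colon Y\to V$ is the blow-up of the ideal $(P)$. Let $E_x\subset\mathbb P^{n'}$ be its fibre over $x$. By density and properness, $E_x(\mathbb R)\neq\emptyset$ for all $x\in X$.

The letters $R,R',\Omega$ denote real closed fields containing $\mathbb R$, and $X(R)$ is the extension of $X$ to $R$. We use Tarski transfer and Nash curve selection [2, Prop. 8.1.13] freely.

**Definition 3.** A *chain of size $D$* in $E_x$ over $R$ is a sequence of at most $D$ morphisms $C_i\colon\mathbb P^1\to E_x$ over $R$, each of degree at most $D$, with $C_i(1)=C_{i+1}(0)$. It *joins* $C_1(0)$ to the value of the last curve at $1$.

This is Manin's R-equivalence with a bound. For fixed $D$, being joined by a chain of size $D$ is a first order property.

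## 1.3 Main results

**Theorem 1.1.** *For $X$ as in Sec. 1.2.3, the following are equivalent.*

*(a) $X$ has a matching regularized lift with $\varphi$ real analytic.*

*(b) For every compact $K\subset X$ and every $\ell$, there are an integer $k$ and a $C^\infty$ map from a manifold of pure dimension into $X$ such that each $x\in K$ has a preimage at which $k\Rightarrow\ell$ holds.*

*(c) For every compact $K\subset X$ there is $D$ such that, for all $x\in K$, any two points of $E_x(\mathbb R)$ are joined by a real chain of size $D$ in $E_x$.*

*In that case the lift in (a) can be chosen as follows. On each component, $\varphi$ is semialgebraic, and there is $m$ such that $m\ell$-critical points of $g$ map to $\ell$-critical points of $f$, for all continuous $f$ and all $\ell\geq1$.*

In particular, (c) does not depend on the resolution. It holds for bounded-rank matrices, since the desingularization of [9] has Grassmannians as fibres. It holds for tensors of bounded multilinear rank, where the fibres are products of Grassmannians.

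For matrices, Levin's lift has advantages that the general construction lacks: it is explicit, its regularizer is coercive along fibres, and second order suffices for stationarity. The last property cannot hold in general. The curve $x_2^3=x_1^4$ satisfies (c), but $x_1$ vanishes to order at least three at every preimage of the origin on every lift.

**Theorem 1.2.** *There is an integer $\ell_0$, depending only on $V$ and $P$, with the following property. Suppose $x\in X$ and two points of $E_x(\mathbb R)$ are joined by no real chain. For every $C^\infty$ lift $\varphi$ and every $y\in\varphi^{-1}(x)$, there is a polynomial $f$ such that $y$ is $k$-critical for $f\circ\varphi$ for all $k$, while $x$ is not $\ell_0$-critical for $f$. If $\varphi$ is analytic, then $y$ is a local minimum of $f\circ\varphi$.*

A regularizer vanishing at $y$ does not help, since it is nonnegative.

A smooth complex projective variety is *rationally connected* if any two of its points lie on a rational curve.

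**Theorem 1.3.** *Let $Z\subset\mathbb P^{n-1}$ be a smooth, geometrically irreducible real projective variety of positive dimension with $Z(\mathbb R)\ne\emptyset$. Let $X\subset\mathbb R^n$ be its cone.*

*(i) $X$ has an analytic matching regularized lift if and only if $Z_{\mathbb C}$ is rationally connected and $Z(\mathbb R)$ is connected. Otherwise no $C^\infty$ lift satisfies $k\Rightarrow2$ at any preimage of $0$, for any $k$.*

*(ii) $X$ has an analytic lift satisfying MLMP if and only if $Z_{\mathbb C}$ is rationally connected and $X\setminus\{0\}$ is connected. The lift can then be taken to be a Euclidean space.*

For example, let $d\ge3$ be odd and $n\ge3$. The cone $x_1^d+\dots+x_n^d=0$ is homeomorphic to $\mathbb R^{n-1}$. A smooth hypersurface of degree $d$ in $\mathbb P^{n-1}$ is rationally connected exactly when $d<n$ [10, Chaps. IV–V]. So this cone has an analytic lift with MLMP exactly when $n>d$, and the answer is not topological. The cone $x_1^2+x_2^2=x_3^2$ satisfies (i) but not (ii), so a regularizer can be indispensable.

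# Chapter 2. Obstructions to lifts

In this chapter we prove Thm. 1.2 and the implications (a)⇒(b)⇒(c) of Thm. 1.1.

## 2.1 From local minima to critical points

**Lemma 2.1.**

*(i) Property (M2) holds if and only if $\varphi|_B\colon B\to X$ is open.*

*(ii) Let $\varphi$ be a map into $X$ that is analytic near a compact cube $Q$, or continuous and semialgebraic on an open set $Q$. There is $m$ such that $m\ell\Rightarrow\ell$ holds, for all $\ell$ and even for all continuous costs, at every interior point of $Q$ where $\varphi$ is open.*

*Proof.* (i) Openness clearly gives (M2). Conversely, let $Q$ be a compact neighborhood of $y\in B$ and put

$$f(x')=-\min_{y'\in Q}\big(\rho(y')+|\varphi(y')-x'|\big)\le 0 .$$

Then $g\ge0=g(y)$ on $Q$. By (M2), $f$ vanishes near $\varphi(y)$. This says that $\varphi(B\cap Q)$ is a neighborhood of $\varphi(y)$.

(ii) The function

$$\omega(y,r)=\sup\big\{\min\big(1,\operatorname{dist}(y,Q\cap\varphi^{-1}(x'))\big):x'\in X,\ |x'-\varphi(y)|\le r\big\}$$

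is definable in the polynomially bounded o-minimal structure $\mathbb R_{\rm an}$. Such a family has only finitely many leading exponents as $r\to0$ [15, Prop. 5.2]. Hence there is $m$ such that $\omega(y,r)\to0$ implies $\omega(y,r)=O(r^{1/m})$. If $\varphi$ is open at $y$, each $x'$ near $x=\varphi(y)$ therefore has a preimage $y'$ with $|y'-y|^m=O(|x'-x|)$. Substituting $y'$ in Defn. 1 gives the claim. □

*Proof of (a)⇒(b).* By (i), $K$ is covered by finitely many sets $\varphi(B\cap\operatorname{int}Q)$ with $Q$ a cube. Apply (ii) to these cubes, and add dummy variables to equalize their dimensions. □

We can now justify the density assumption. Let $X$ be a connected component of any real algebraic set, and let $V$ be its Zariski closure. Let $X_c\neq\emptyset$ be the closure of the nonsingular points in $X$. Suppose (a) holds and $y\in B$ lies over $X_c$. Since $\varphi$ is open at $y$, it does not map a ball around $y$ into the singular locus. By analyticity it maps a dense subset of the ball to nonsingular points, and hence the whole ball into $X_c$. Thus $X_c$ is open in $X$, and $X_c=X$.

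## 2.2 Directions reached by a lift

Let $\Phi\in R[[z]]^n$ satisfy the equations of $V$, with $\Phi(0)=x$. Consider the formal arcs $c(t)$ through $0$ with $P(\Phi(c))\ne0$. The leading coefficient of $P(\Phi(c))$ is a point of $\mathbb P^{n'}(R)$. Let $\Lambda(\Phi)$ be the closure of the set of these points.

**Lemma 2.2.** *We have $\Lambda(\Phi)\subset E_x(R)$, and any two points of $\Lambda(\Phi)$ are joined by a chain in $E_x$ over $R$.*

*Proof.* We may assume $P(\Phi)\neq0$. By principalization [7, 16], there is a finite sequence of blow-ups with regular centres, $T\to\operatorname{Spec}R[[z]]$, on which the ideal $(P(\Phi))$ becomes invertible. Then $\Phi$ lifts to a morphism $\psi\colon T\to Y$. Let $T_0$ be the closed fibre of $T$. Each arc $c$ above lifts to $T$, so $\Lambda(\Phi)$ lies in the closed set $\psi(T_0(R))\subset E_x(R)$.

It remains to join any two points of $T_0(R)$. We use the standard induction on the blow-ups (cf. [4]). The fibre of one blow-up over any field-valued point is a projective space. Hence every rational curve over $R$ lifts, first at its generic point and then everywhere by properness. The gaps between consecutive lifts, and those at the two ends, lie in projective spaces over $R$ and are closed by lines. □

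For $e\in\mathbb P^{n'}(R)$, represented by a unit vector, and $0<\epsilon<1$, put

$$H_{e,\epsilon}(q)=(1-\epsilon)|q|^2-\langle q,e\rangle^2,\qquad f_{e,\epsilon}=H_{e,\epsilon}\circ P .$$

The sets $\{H_{e,\epsilon}\le0\}$ shrink to $e$ as $\epsilon\to0$. Let $J_k$ be the Taylor polynomial of degree $k$ of $P(\Phi)$. We consider the following first order condition:

$$\text{for some }\mu>0,\ \ 0\text{ is in the closure of }\{z\ne0:H_{e,\epsilon}(J_k(z))\le-\mu|z|^k\}.\tag{2.1}$$

**Lemma 2.3.**

*(i) If (2.1) holds, then $\Lambda(\Phi)$ meets $\{H_{e,\epsilon}\le0\}$.*

*(ii) Let $\Phi$ be the Taylor series at $0$ of a $C^\infty$ map $\varphi$ into $X$, with $P(\varphi(0))=0$. If $0$ is not $k$-critical for $f_{e,\epsilon}\circ\varphi$, then (2.1) holds.*

*(iii) There is $\ell_0$ such that no $x\in X$ with $P(x)=0$ is $\ell_0$-critical for any $f_{e,\epsilon}$ with $e\in E_x(\mathbb R)$.*

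*Proof.* (i) Curve selection gives an arc $c$ for which $H_{e,\epsilon}(J_k(c))$ has order at most $k\operatorname{ord}c$ and a negative leading coefficient. Replacing $J_k$ by $P(\Phi)$ changes only terms of higher order. So the leading coefficient $q$ of $P(\Phi(c))$ satisfies $H_{e,\epsilon}(q)\le0$.

(ii) We have $f_{e,\epsilon}\circ\varphi=H_{e,\epsilon}\circ J_k+O(|z|^{k+1})$.

(iii) By noetherianity, the order of vanishing of the ideal $(P\circ\pi)$ on the smooth variety $Y$ is bounded by some $m_0$. Take an analytic arc in $Y(\mathbb R)$ through $(x,e)$ along which this order is at most $m_0$. Its image $\gamma$ satisfies $f_{e,\epsilon}(\gamma(t))\le-\mu t^{2m_0}$ for some $\mu>0$, and $|\gamma(t)-x|=O(t)$. Take $\ell_0=2m_0$. □

## 2.3 Necessity of chains

*Proof of Thm. 1.2.* The fibre $E_x$ has more than one point, so $P(x)=0$. Let $\Phi$ be the Taylor series of $\varphi$ at $y$. By Lemma 2.2, some $e\in E_x(\mathbb R)$ lies outside $\Lambda(\Phi)$. Choose $\epsilon$ with $H_{e,\epsilon}>0$ on $\Lambda(\Phi)$, and take $f=f_{e,\epsilon}$. Lemma 2.3 gives both claims on criticality.

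Now let $\varphi$ be analytic. If $y$ were not a local minimum, analytic curve selection would give an arc through $y$ along which $f\circ\varphi<0$. This would again produce a point of $\Lambda(\Phi)$ with $H_{e,\epsilon}\le0$. □

*Proof of (b)⇒(c).* Apply (b) with $\ell=\ell_0$, and suppose that (c) fails on $K$. For each integer $D$ choose $x_D\in K$ and $e_D,e_D'\in E_{x_D}(\mathbb R)$ that are joined by no chain of size $D$. Then $P(x_D)=0$. Let $\Phi_D$ be the Taylor series at a preimage of $x_D$ where $k\Rightarrow\ell_0$ holds. By Lemma 2.3(ii) and (iii), $\Phi_D$ satisfies (2.1) for all $e\in E_{x_D}(\mathbb R)$ and all $\epsilon$.

Let $R$ be a nonprincipal ultrapower of $\mathbb R$. Our sequences define $x,e,e'$ over $R$. Coefficient by coefficient, they also define $\Phi\in R[[z]]^n$ satisfying the equations of $V$. Since $k$ and the number of variables are fixed, Łoś's theorem shows that $\Phi$ satisfies (2.1) for all points of $E_x(R)$ and all $\epsilon\in(0,1)\subset R$.

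By Lemma 2.3(i), $\Lambda(\Phi)=E_x(R)$. By Lemma 2.2, $e$ and $e'$ are joined by a chain of some finite size. By Łoś's theorem again, infinitely many pairs $e_D,e'_D$ are joined by chains of that size, a contradiction. □

# Chapter 3. Constructing lifts

In this chapter we prove (c)⇒(a). We first merge finitely many parametrizations of pieces of $X$ into one. We then arrange that the merged map is open on a subset of its domain, and finally turn that subset into the zero set of a regularizer.

## 3.1 Merging germs

For a ring $A$, let $A\langle z\rangle\subset A[[z]]$ be the henselization of $A[z]$ along $(z)$. These rings are closed under substitution, satisfy the implicit function theorem, and commute with finite étale extensions of $A$. Any finite tuple of their elements without constant terms is part of the unique solution $p(z)$, with $p(0)=0$, of a finite polynomial system

$$p=\sum_{|i|\ge1\text{ or }|j|\ge2}\lambda_{ij}\,z^ip^j\tag{3.1}$$

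with coefficient vectors $\lambda_{ij}$ over $A$. This is the Artin–Mazur description. Over a field we obtain the algebraic power series, and over $R$ the Nash germs [2, Chap. 8].

A *germ over $A$ at $x$* is a tuple $\Phi\in A\langle z\rangle^n$ that satisfies the equations of $V$ and has $\Phi(0)=x$. It is *good* if $P(\Phi)\neq0$. An *arc* is a germ in one variable. A good germ over $R$ restricts to a good arc on a general line.

For $R\subset\Omega$, let $\mathfrak m$ be the set of elements of $\Omega$ smaller in absolute value than every positive element of $R$. We only use extensions with $\mathfrak m\ne0$. A germ over $R$ in $N$ variables can be evaluated on $\mathfrak m^N$, where it is given by the unique solution of (3.1) with entries in $\mathfrak m$. Since $\mathfrak m$ is closed under roots,

$$\text{for all }\omega\in\mathfrak m^N\text{ and }j\geq 0\text{ there is }0<\tau\in\mathfrak m\text{ with }\omega/\tau^j\in\mathfrak m^N.\tag{3.2}$$

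**Definition 4.** Let $\Phi,\Psi$ be germs over $R$. We say $\Psi$ *absorbs* $\Phi$ if the following holds for every such $\Omega$ and every $\omega\in\mathfrak m^N$. Near $\omega$ we have $\Phi=\Psi\circ\sigma$, where $\sigma$ is a continuous semialgebraic map over $\Omega$ and $\sigma(\omega)$ has entries in $\mathfrak m$.

Absorption is transitive. Taking for $\Omega$ the algebraic Puiseux series over $R$, we see that if $\Psi$ absorbs an arc $\gamma$, then

$$\gamma(t^j)=\Psi(c(t))\quad\text{for some }j\geq1\text{ and some tuple }c\text{ in }R\langle t\rangle\text{ with }c(0)=0.\tag{3.3}$$

In particular, a germ that absorbs a good germ is good.

The first lemma turns parameters into variables by Eisenstein's rescaling.

**Lemma 3.1.** *Let $x\in X(R)$, and let $\Phi_y=x+(p_1,\dots,p_n)$ be a germ over $R(y_1,\dots,y_q)$ given by a system (3.1). There are a form $h(\eta_0,\eta')$ of positive degree and a germ $\Psi$ over $R$ such that*

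$$\Psi(\eta_0,\eta',z)=\Phi_{\eta'/\eta_0}\big(h^3z\big).$$

*The polynomial $h(1,y)$ is nonzero wherever the coefficients of the system are defined. For every $R'\supset R$ and every such point $b\in R'^q$, the germ $\Psi$ absorbs $\Phi_b$ over $R'$.*

*Proof.* Write $\lambda_{ij}(\eta'/\eta_0)=h_{ij}/h$ with forms of one positive degree, where $h(1,y)$ is the least common denominator. Let $\tilde p(\eta,z)$ solve

$$\tilde p=\sum h_{ij}\,h^{3|i|+2|j|-3}z^i\tilde p^{\,j}.$$

All exponents are nonnegative, so this is a system of type (3.1) over $R$. By uniqueness, $h^2\tilde p=p(\eta'/\eta_0;h^3z)$. Put $\Psi=x+h^2(\tilde p_1,\dots,\tilde p_n)$.

For absorption, fix $\eta=\tau(1,b)$ and let $\sigma(z)=(\eta,z/h(\eta)^3)$, choosing $\tau$ by (3.2). □

The second lemma glues conjugate germs along a common arc. Subscripts $i=1,\dots,d$ denote the conjugates of an element of a finite étale algebra of rank $d$.

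**Lemma 3.2.** *Let $\gamma$ be a good arc over $R$ at $x\in X(R)$. Let $A$ be a field containing $R$, or the local ring $R[y]_{(y)}$. Let $L$ be a finite étale $A$-algebra, and $\Phi(t,u)$ a germ over $L$ with $u=(u^1,\dots,u^N)$ and $\Phi(t,0)=\gamma(t)$. Regard the coordinates of $a\in L$ and $v\in L^N$ in a basis of $L$ as variables, and put*

$$t=\prod_i a_i,\qquad \hat a_i=\prod_{j\ne i}a_j .$$

*There are an integer $\nu\geq 0$ and a germ $\Psi(a,v)$ over $A$ at $x$ with the following properties.*

*(i) If $v_j=0$ for all $j\ne i$, then $\Psi=\Phi_i(t,\hat a_i^{3\nu}v_i)$.*

*(ii) If $A$ is a subfield of $R'$, then $\Psi$ absorbs each $\Phi_i$ given by an $A$-homomorphism $L\to R'$.*

*(iii) Let $A$ be $\mathbb R$ or $\mathbb R[y]_{(y)}$. At each small real point $(y,a,v)$ with $t\ne0$, either $\Psi$ is a nonsingular point of $V$, or $\Psi=\Phi_i(t,u)$ for a real conjugate $\Phi_i$ and a small real $u$.*

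*Proof.* The generic point of $\gamma$ is a nonsingular point of $V$. We can therefore choose $F=(F_1,\dots,F_\kappa)$ in the ideal $I(V)$ and a polynomial $\delta$ with three properties:

- $\delta(\gamma)\ne0$;
- $\delta I(V)\subset(F)$;
- $\delta$ is a multiple of a $\kappa\times\kappa$ Jacobian minor of $F$, say in the first $\kappa$ coordinates.

Write

$$\delta(\gamma)=\varepsilon(t)t^\nu,\qquad\delta(\Phi)=\varepsilon(t)\big(t^\nu+u\cdot\psi(t,u)\big),$$

where $\varepsilon$ is a unit and $\psi\in L\langle t,u\rangle^N$.

We work over a connected Galois cover of $A$ that splits $L$. There the $a_i$ and $v_i$ are independent variables. Each series constructed below is determined uniquely and symmetrically in the indices. The final one is therefore Galois invariant and lies in $A\langle a,v\rangle^n$.

By the implicit function theorem, the equations

$$w_i=v_i\prod_{j\ne i}\Delta_j^2,\qquad u_i=\hat a_i^{\nu}w_i,\qquad\Delta_i=a_i^\nu+w_i\cdot\psi_i(t,u_i)$$

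determine the $w_i$ as series in $(a,v)$ without constant term. Put $\Delta=\prod_i\Delta_i$, which is nonzero because it equals $t^\nu$ at $v=0$. Let $\mathfrak a$ be the ideal generated by the products of an entry of $v_i$ and an entry of $v_j$, for $i\neq j$. The corresponding products of entries of $w_i$ and $w_j$ lie in $\Delta^2\mathfrak a$.

Our approximate solution is

$$\Psi_0=\gamma(t)+\sum_i\big(\Phi_i(t,u_i)-\gamma(t)\big).$$

For every polynomial $H$,

$$H(\Psi_0)\equiv H(\gamma)+\sum_i\big(H(\Phi_i(t,u_i))-H(\gamma)\big)\pmod{\Delta^2\mathfrak a}.$$

Indeed, as a series in independent variables $t,u_1,\dots,u_d$, the difference vanishes whenever at most one $u_i$ is nonzero. Taking $H=F$ shows that the entries of $F(\Psi_0)$ lie in $\Delta^2\mathfrak a$. Taking $H=\delta$, and expanding the product $\Delta$, we get

$$\delta(\Psi_0)\equiv\varepsilon\Big(t^\nu+\sum_iu_i\cdot\psi_i\Big)\equiv\varepsilon\Delta\pmod{\Delta^2\mathfrak a}.$$

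Thus $\delta_0=\delta(\Psi_0)$ is $\Delta$ times a unit, and $F(\Psi_0)=\delta_0^2\alpha$ where $\alpha$ has entries in $\mathfrak a$.

We now correct $\Psi_0$ by Tougeron's argument. Let $J$ be the chosen Jacobian block at $\Psi_0$, and $J^*$ the multiple of its adjugate with $JJ^*=\delta_0I$. Taylor expansion gives

$$F\big(\Psi_0+\delta_0(\xi,0)\big)=\delta_0J\big(\xi+J^*(\alpha+Q(\xi))\big),$$

where $Q$ has order at least two in $\xi$. The equation $\xi=-J^*(\alpha+Q(\xi))$ has a unique solution without constant term, and its entries lie in $\mathfrak a$. Put $\Psi=\Psi_0+\delta_0(\xi,0)$. Then $F(\Psi)=0$, and $\delta(\Psi)$ is $\Delta$ times a unit. Since $\delta I(V)\subset(F)$, the series $\Psi$ satisfies all equations of $V$.

(i) If $v_j=0$ for $j\ne i$, then $\mathfrak a$ vanishes, $w_j=0$ and $\Delta_j=a_j^\nu$. Hence $u_i=\hat a_i^{3\nu}v_i$ and $\Psi=\Psi_0=\Phi_i(t,u_i)$.

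(ii) The slice on which $a_j=\tau$ and $v_j=0$ for all $j\ne i$ is defined over $R'$. On it, $\Psi=\Phi_i(\tau^{d-1}a_i,\tau^{3\nu(d-1)}v_i)$. Choose $\tau$ by (3.2).

(iii) If $\Delta\ne0$, then $\delta(\Psi)\neq0$ and the point $\Psi$ is nonsingular. Suppose $\Delta_i=0$. For $j\ne i$ we get $w_j=0$ and $\Delta_j=a_j^\nu\ne0$. So the index $i$ is unique, and hence fixed by complex conjugation. Since $\delta_0=0$, we have $\Psi=\Psi_0=\Phi_i(t,u_i)$. □

For the rest of the chapter we assume (c). Call $x\in X(R)$ *bounded* if $|x|$ is less than some real number. By transfer, for bounded $x$ and any $R'\supset R$, the set $E_x(R')$ is nonempty and any two of its points are joined by a chain over $R'$. For $e\in E_x(R')$, a *chart at $e$* is a local Nash parametrization of $Y$ at $(x,e)$, followed by $\pi$. It is a good germ. Two charts at $e$ differ by an invertible change of variables.

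**Proposition 3.3.** *Let $x\in X(R)$ be bounded and $R'\supset R$. Any finitely many good germs over $R'$ at $x$ are absorbed by one good germ defined over $R$.*

*Proof.* Call two good germs over $R'$ *linked* if one germ absorbs both. We first show that all good germs are linked.

Suppose $\Psi_1$ and $\Psi_2$ absorb a common good germ. By (3.3), there is a good arc $\gamma=\Psi_1\circ c_1=\Psi_2\circ c_2$. Apply Lemma 3.2(ii) with $A=R'$, $L=R'\times R'$ and $\Phi_i(t,u)=\Psi_i(c_i(t)+u)$, adding dummy variables if needed. Since $\Phi_i$ absorbs $\Psi_i$, the germs $\Psi_1$ and $\Psi_2$ are linked. It follows that being linked is an equivalence relation.

A good germ absorbs a good arc. That arc lifts to $Y$, and so factors through a chart. Hence every good germ is linked to a chart.

Next, let $C\colon\mathbb P^1\to E_x$ be a curve over $R'$. Choose an affine chart of $\mathbb A^n\times\mathbb P^{n'}$ containing $C(0)$ and $C(1)$. Choose equations $H$ of $Y$, as many as its codimension along $C$, and a linear map $l$, such that $(l,H)$ has invertible Jacobian at both points. Multiplied by the inverse Jacobian at $C(s)$, the system

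$$l(p)=z,\qquad H(C(s)+p)=0$$

has the form (3.1), with coefficients in $R'(s)$ defined at $s=0,1$. It gives a germ $x+(p_1,\dots,p_n)$ over $R'(s)$ whose members at $0$ and $1$ are charts at $C(0)$ and $C(1)$. By Lemma 3.1 these charts are linked. Following chains, all charts are linked, and hence so are all good germs.

We now descend to $R$. Restricting a chart over $R$ to a line gives a good arc $\gamma$ over $R$. By the above, one germ $\Theta$ over $R'$ absorbs $\gamma$ and all the given germs. By (3.3) we may assume $\gamma=\Theta\circ c$. The germ $\Phi(t,u)=\Theta(c(t)+u)$ absorbs $\Theta$.

By (3.1), $\Phi$ is defined over a finitely generated extension $L\subset R'$ of $R$. This field is finite over $A=R(b)$ for a transcendence basis $b$. Lemma 3.2(ii) gives a germ over $R(b)$ that absorbs $\Phi$. Lemma 3.1 gives a germ over $R$ that absorbs this one. □

## 3.2 Openness on a subset

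A regularizer needs more than one point of openness. By Lemma 2.1(i), it needs a set on which the *restricted* map is open. For a continuous semialgebraic map $\varphi\colon U\to X(R)$ on an open set, define $G_0(\varphi)=U$ and

$$G_{j+1}(\varphi)=\{z\in U:\ \varphi(W\cap G_j(\varphi))\text{ is a neighborhood of }\varphi(z)\text{ for every neighborhood }W\text{ of }z\}.$$

These sets are semialgebraic and decreasing. They are defined locally and commute with extension of $R$. Their intersections with the fibres of $\varphi$ are closed in $U$. For continuous semialgebraic $\sigma$, induction on $j$ gives

$$\sigma\big(G_j(\varphi\circ\sigma)\big)\subset G_j(\varphi).\tag{3.4}$$

**Lemma 3.4.** *Let $R'\subset\Omega$, and suppose the convex hull $O$ of $R'$ in $\Omega$ equals $R'\oplus\mathfrak m$, with $\mathfrak m\neq0$. Let $x\in X(R')$, and let $\theta$ be a good germ over $\Omega$ at a point $\alpha\in x+\mathfrak m^n$. There are a good germ $\Theta(\xi,z)$ over $R'$ at $x$, a tuple $\xi_0$ in $\mathfrak m$ and $\epsilon>0$ in $\Omega$ such that $\theta(\epsilon^2z)=\Theta(\xi_0,z)$ near $z=0$.*

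*Proof.* Write $\theta=\alpha+(p_1,\dots,p_n)$ using (3.1). Replacing $(z,p)$ by $(\epsilon^2z,\epsilon p)$ changes the coefficients to $\lambda'_{ij}=\epsilon^{2|i|+|j|-1}\lambda_{ij}$. These lie in $\mathfrak m$ for small enough $\epsilon\in\mathfrak m$. The rescaled solution $p'(\lambda',z)$ is an algebraic series over $\mathbb Q$, jointly in $\lambda'$ and $z$.

Resolve the singularities of the Zariski closure over $R'$ of the point $\beta=(\alpha-x,\epsilon,\lambda')$. By properness, $\beta$ lifts to an $O$-point of the resolution, and this reduces to an $R'$-point. Local coordinates at that point give $\beta=\kappa(\xi_0)$, where $\kappa$ is a tuple in $R'\langle\xi\rangle$ with $\kappa(0)=0$. The entries of $\xi_0$ lie in $\mathfrak m$, and they are algebraically independent over $R'$ because $\beta$ is a generic point.

Substitute $\kappa(\xi)$ for $\beta$ in $x+(\alpha-x)+\epsilon(p'_1,\dots,p'_n)$. This defines $\Theta$ and gives the stated identity. For $F\in I(V)$, each coefficient of $F(\Theta)$ as a series in $z$ is an element of $R'\langle\xi\rangle$ vanishing at $\xi_0$. Such an element is zero, since otherwise the constant term of its minimal polynomial would be a nonzero polynomial vanishing at $\xi_0$. So $\Theta$ is a germ, and it is good because $\theta$ is. □

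**Proposition 3.5.** *For every $j$, every $R$ and every bounded $x\in X(R)$, there is a good germ $\Psi$ over $R$ at $x$ with $0\in G_j(\Psi)$.*

*Proof.* We use induction on $j$, for all fields at once. For $j=0$ take a chart. Assume the claim for $j$, and let $\Psi_0$ be such a germ at $x$. Fix a representative of each good germ $\Psi$ over $R$ at $x$, and for $m\ge1$ put

$$S(\Psi,m)=\{\Psi(z):z\in G_j(\Psi),\ |z|^m\le|\Psi(z)-x|\}.$$

We claim that finitely many of these sets cover a neighborhood of $x$ in $X(R)$. If not, the compactness theorem gives $\Omega\supset R$ and a point $\alpha\in X(\Omega)$ that is infinitesimally close to $x$ over $R$ and lies in none of their extensions. Since $x\in S(\Psi_0,1)$, we have $\alpha\ne x$. The ring

$$O=\{a\in\Omega:|a|^m|\alpha-x|<1\text{ for all }m\}$$

is convex and contains $R$. Its maximal ideal is

$$\mathfrak m=\{a\in\Omega:|a|^m\le|\alpha-x|\text{ for some }m\}.$$

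Let $R'\supset R$ be a maximal subfield of $O$. Since $O$ is henselian with real closed residue field, $R'$ is real closed and $O=R'\oplus\mathfrak m$. So $\mathfrak m$ is the set of infinitesimals over $R'$.

The point $\alpha$ is bounded. By induction there is a good germ $\theta$ over $\Omega$ at $\alpha$ with $0\in G_j(\theta)$. Lemma 3.4 and (3.4) give a good germ $\Theta$ over $R'$ at $x$ with $\Theta(\xi_0,0)=\alpha$ and $(\xi_0,0)\in G_j(\Theta)$. By Prop. 3.3, a good germ $\Psi$ over $R$ absorbs $\Theta$. By (3.4), $\alpha=\Psi(\zeta)$ for some $\zeta\in G_j(\Psi)$ with entries in $\mathfrak m$. Thus $\alpha\in S(\Psi,m)$ for some $m$, a contradiction. This proves the claim.

By Prop. 3.3, one good germ $\Psi$ over $R$ absorbs the finitely many germs $\Psi_i$ in the cover. Suppose $0\notin G_{j+1}(\Psi)$. For some ball $W$ around $0$, curve selection then gives a Puiseux point $\alpha$ of $X$ that is infinitesimally close to $x$ and lies outside $\Psi(W\cap G_j(\Psi))$. But $\alpha=\Psi_i(\omega)$ for some $i$ and some infinitesimal $\omega\in G_j(\Psi_i)$. Absorption and (3.4) now give an infinitesimal preimage of $\alpha$ in $G_j(\Psi)$, a contradiction. □

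**Lemma 3.6.** *Let $\varphi\colon U\to X$ be continuous and semialgebraic on an open subset of $\mathbb R^N$, and let $d=\dim X$. Then $G_{d+1}(\varphi)=G_d(\varphi)$. Hence $\varphi$ restricted to $G_d(\varphi)$ is open.*

*Proof.* Put $X_{-1}=X$. We construct closed semialgebraic sets $X_j$ with $\dim X_j<d-j$ such that $G_j$ and $G_{j+1}$ agree over $X\setminus X_j$. Then $X_d=\emptyset$, which proves the lemma.

By Hardt's theorem [2, Thm. 9.3.2], the map $G_j\cap\varphi^{-1}(X_{j-1})\to X_{j-1}$ is locally trivial outside a closed set $X_j\subset X_{j-1}$ that is empty or of smaller dimension. Let $z\in G_j$ with $\varphi(z)\notin X_j$, and let $W$ be a neighborhood of $z$.

By local triviality, $\varphi(W\cap G_j)$ contains all points of $X_{j-1}$ near $\varphi(z)$. For $j\geq1$ it also contains all nearby points outside $X_{j-1}$. Indeed, $\varphi(W\cap G_{j-1})$ contains them, and $G_{j-1}=G_j$ over them. Hence $z\in G_{j+1}$. □

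## 3.3 Regularization

The set $G_d$ need not be closed, whereas the zero set of a regularizer is. One extra variable repairs this. The argument is in the spirit of Michael's compact-valued selections [14]. It uses the following fact [3, IX.2.10, Prop. 18]: if a completely metrizable space maps continuously and openly onto a compact Hausdorff space, then some compact subset maps onto it too.

**Lemma 3.7.** *Let $U\subset\mathbb R^N$ be open, $\varphi\colon U\to X$ continuous, and $z_0\in G\subset U$. Suppose $\varphi|_G$ is open and its fibres are closed in $U$. There is a closed set $B_0\subset U\times\mathbb R$ that contains $(z_0,0)$ and on which $(z,\lambda)\mapsto\varphi(z)$ is open.*

*Proof.* Let $\vartheta(z)$ be the distance from $z$ to $G\cap\varphi^{-1}(\varphi(z))$. It is upper semicontinuous because $\varphi|_G$ is open, and its zero set is $G$. So $G$ is a $G_\delta$ set, and hence completely metrizable.

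For compact $K\subset\{\vartheta<r\}$, the space

$$\{(z,z')\in K\times G:\varphi(z)=\varphi(z'),\ |z-z'|<r\}$$

is completely metrizable and projects openly onto $K$. By the fact above, there is a compact $C\subset G$ such that each $z\in K$ is within $r$ of a point of $C$ in the same fibre.

Start with $C_1=\{z_0\}$. Given a compact $C_i\subset G$ and functions $\chi_1,\dots,\chi_{i-1}$, put $s_i=\sum_{j<i}\chi_j/j$ and make three choices:

- a number $0<r_i\le1/i$ such that $s_i$ varies by less than $1/i$ over distances less than $r_i$;
- a continuous $\chi_i\colon\mathbb R^N\to[0,1]$ that is $0$ on $C_i$ and $1$ outside a compact set $K_i\subset\{\vartheta<r_i\}$;
- a compact $C_{i+1}$, with $C_i\subset C_{i+1}\subset G$, that has the property above for $K_i$ and $r_i$.

The function $\chi=\sum_i\chi_i/i$ is lower semicontinuous. Let $B_0=\{(z,\lambda)\in U\times\mathbb R:\chi(z)\le\lambda\}$. This set is closed and contains $(z_0,0)$.

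Let $(z,\lambda)\in B_0$. Since the harmonic series diverges, $\chi_i(z)<1$ for infinitely many $i$. In particular $z\in G$. Fix such an $i$. Every $x'$ close enough to $\varphi(z)$ has a preimage $z'$ with

$$|z'-z|<1/i,\qquad\chi_i(z')<1,\qquad s_i(z')<s_i(z)+1/i .$$

Then $z'\in K_i$, so $x'$ has a preimage $z''\in C_{i+1}$ within $r_i$ of $z'$. All $\chi_j$ with $j>i$ vanish at $z''$. Hence $\chi(z'')\le s_i(z'')+1/i\le\lambda+3/i$. So $(z'',\lambda+3/i)$ lies in $B_0$, maps to $x'$, and is within $5/i$ of $(z,\lambda)$. Since $i$ can be arbitrarily large, the map is open. □

*Proof of (c)⇒(a), and of the last statement of Thm. 1.1.* Fix $x\in X$ and let $d=\dim X$. Prop. 3.5 gives a Nash map $\Psi\colon U\to X$ on a ball, with $\Psi(0)=x$ and $0\in G_d(\Psi)$. By Lemma 3.6, we can apply Lemma 3.7 to $G_d(\Psi)$ and $z_0=0$. Choose a smooth $\rho_0\ge0$ on $U\times\mathbb R$ that vanishes exactly on $B_0$, and to infinite order there. On $M_x=U\times\mathbb R^2$ put

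$$\varphi(z,\lambda,\mu)=\Psi(z),\qquad\rho(z,\lambda,\mu)=e^\mu\rho_0(z,\lambda).$$

For every cost we have $\partial_\mu g=\rho$, so all 1-critical points lie in $B=B_0\times\mathbb R$. The restriction $\varphi|_B$ is open and its image contains $x$. Countably many such images cover $X$. Let $M$ be the disjoint union of the corresponding $M_x$. Then (M1) holds, and (M2) holds by Lemma 2.1(i).

Finally, a $k$-critical point of $g$ with $k\geq1$ lies in $B$, where $\rho$ is flat. It is therefore $k$-critical for $f\circ\varphi$. Lemma 2.1(ii) supplies the integer $m$ for each component. □

# Chapter 4. Lifts of cones

In this chapter we prove Thm. 1.3. We may assume that $X$ is not a linear space, so that $0$ is its only singular point. Take $P=(x_1,\dots,x_n)$. Then $E_0=Z$, all other fibres are points, and Lemma 2.3(iii) holds with $\ell_0=2$.

## 4.1 With a regularizer

We use a theorem of Kollár [11, Thm. 1.4 and Sec. 4.2]. Suppose $Z_{\mathbb C}$ is rationally connected. Then each $e\in Z(\mathbb R)$ is the image of a real point under a real morphism $C\colon\mathbb P^1\to Z$ with $C^*T_Z$ ample. The morphisms that agree with $C$ at one other point form a variety that is smooth at $C$. On it, evaluation at the chosen preimage of $e$ is a submersion.

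*Proof of Thm. 1.3(i).* Suppose $Z_{\mathbb C}$ is rationally connected. By Kollár's theorem, all real points near $e$ are joined to $e$ by chains of one size. If $Z(\mathbb R)$ is connected, compactness gives (c).

Conversely, suppose any two real points are joined by a real chain. Then $Z(\mathbb R)$ is connected. The pairs of complex points joined by a chain of size $D$ form a constructible set. These sets cover $Z(\mathbb R)^2$, which lies in no countable union of proper subvarieties of $Z^2$. So one of them contains a dense Zariski open set. Thus $Z_{\mathbb C}$ is rationally chain connected and, being smooth, rationally connected [10, Thm. IV.3.10]. Thms. 1.1 and 1.2 complete the proof. □

## 4.2 Without a regularizer

Assume that $Z_{\mathbb C}$ is rationally connected, and let $S$ be the set of unit vectors in $X$. A germ $\Phi(t,u)$ over $\mathbb R$ at $0$ is *positive* if it is nonzero at all small real points with $t>0$. It *covers* $W\subset S$ if there is $m$ such that, for all small $r>0$ and all $q\in W$,

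$$rq=\Phi(t,u)\quad\text{for some }(t,u)\text{ with }t\ge r^m\text{ and }|(t,u)|\le r^{1/m}.$$

**Lemma 4.1.** *Each $q_0\in S$ has a neighborhood covered by a positive germ.*

*Proof.* Write Kollár's curve through $[q_0]$ as a tuple $C_0(t,u)$ of binary forms of degree $D$ without a common nonzero complex root, with $C_0(1,1)=q_0$. Let $\mathcal H$ be the variety of such tuples $C$ that map into $Z$ and satisfy $C(1,0)=C_0(1,0)$. It is smooth at $C_0$, and $C\mapsto C(1,1)/|C(1,1)|$ is a submersion into $S$ there.

Take the closure of the component of $\mathcal H$ through $C_0$. Project it to an affine space of the same dimension by a general affine map sending $C_0$ to $0$. This map is finite. By Bertini's theorem, its fibre over $0$ is reduced and lies in the smooth part of $\mathcal H$.

Localizing at $0$ gives a finite étale algebra $L$ over $A=\mathbb R[y]_{(y)}$. The universal curve $\Phi(t,u)$ is a germ over $L$ with $\Phi(t,0)=t^DC_0(1,0)$. For small real $y$, no conjugate $\Phi_i$ vanishes when $t\neq0$. One conjugate, say $\Phi_1$, runs over a neighborhood of $C_0$ in $\mathcal H(\mathbb R)$. Choose $\beta\in L$ whose conjugates at $y=0$ are distinct, with $\beta_1(0)=0$.

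Let $\Psi(a,v)$ be given by Lemma 3.2. With a new parameter $b$ and new variables $\tau,\sigma$, substitute

$$a=\tau\big((b-\beta)^2+\sigma\big).$$

Let $y,b$ be small and real, and let $\tau,\sigma>0$ be small. The real $a_i$ are then positive. The other $a_i$ are nonzero, because $\operatorname{Im}\beta_i$ is bounded away from zero. So $t=\prod a_i>0$, and $\Psi\ne0$ by Lemma 3.2(iii).

The resulting germ in $(\tau,\sigma,v)$ is given by a system with coefficients in $A[b]$. Apply Lemma 3.1 to the parameters $(y,b)$, with the sign chosen so that $h(1,0)>0$. In the new germ substitute

$$\eta_0=\tau=s+\xi^2+|\zeta|^2,\qquad\eta'=\epsilon\,\xi\zeta,\qquad\sigma=s,$$

where $s,\xi$ are scalars and $\epsilon>0$ is a small constant. For $s>0$ we have $|\eta'/\eta_0|\le\epsilon/2$. We therefore obtain a positive germ in the variables $(s,\xi,\zeta,v)$.

It remains to check covering. For $q$ near $q_0$, choose $y$ with $\Phi_1(1,1)=\mu q$, where $\mu$ is near $1$ and $|(y,\beta_1(y))|\le\epsilon/4$. Put $b=\beta_1(y)$, $\eta_0=r^{1/m}$, and $v_j=0$ for $j\ne1$. For each $0\le s\le\eta_0/2$, these values of $\eta_0$ and $(y,b)$ are attained by some $\xi,\zeta$ of size at most $\sqrt{\eta_0}$.

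Uniformly in $q$, the product $t$ is comparable to $s\eta_0^{j_1}$, and $\hat a_1$ is comparable to $\eta_0^{j_2}$, where $j_1,j_2$ do not depend on $m$. Put $\varrho=(r/\mu)^{1/D}$. For large $m$ and small $r$, the intermediate value theorem gives $s\in[r^m,\eta_0/2]$ with $t=\varrho$. The equation $\hat a_1^{3\nu}h^3v_1=\varrho$ then gives $|v_1|\le\eta_0$. By Lemma 3.2(i), the value of our germ is $\Phi_1(\varrho,\varrho)=rq$. □

**Lemma 4.2.** *If positive germs $\Phi_1,\Phi_2$ cover intersecting sets $W_1,W_2$, then some positive germ covers $W_1\cup W_2$.*

*Proof.* Let $q\in W_1\cap W_2$. By curve selection and reparametrization, there is $j$ such that

$$s^jq=\Phi_i(t_i(s),u_i(s)),\qquad i=1,2,$$

for Nash arcs through $0$ with $t_i(s)>0$ for $s>0$. The germ

$$\Phi_i'(s,u,u')=\Phi_i\big(t_i(s)+u'^2,\ u_i(s)+u\big)$$

is positive. It still covers $W_i$, as we see by taking $s=r^{m+1}$.

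Apply Lemma 3.2 to $\Phi_1',\Phi_2'$ with $L=\mathbb R\times\mathbb R$. By part (iii), the result is nonzero when $a_1,a_2>0$. Substituting $a_i=s+a_i'^2$ gives a positive germ. To cover $W_1$, use part (i) with $v_2=0$ and $a_2=r^{1/m'}$ for large $m'$, and take $s=a_1$. The case of $W_2$ is symmetric. □

*Proof of Thm. 1.3(ii).* Suppose $Z_{\mathbb C}$ is rationally connected and $S$ is connected. By compactness and Lemmas 4.1 and 4.2, one positive germ $\Phi$ covers $S$, with some exponent $m$. Put

$$\theta(t,u)=\Phi\big(t^2+|u|^{2m^2},u\big).$$

Near the origin, $\theta$ vanishes only at $0$. It is open at $0$, because the covering inequalities give $|u|^{2m^2}\le r^{2m}\le r^m$.

Choose polynomial vector fields $\xi_i$ tangent to $X$, homogeneous of one degree $j\ge2$, that span the tangent space at every nonzero point. Cramer's rule provides them. Let $\sigma(p,w)$ be the time-one flow of $\sum w_i\xi_i$ from $p$.

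We have $\sigma(rp,w)=r\sigma(p,r^{j-1}w)$. By compactness of $S$, the map $w\mapsto\sigma(p,w)$ is therefore a submersion into $X\setminus\{0\}$ for all small $p\neq0$ and $|w|<1$. For fixed $w$, the map $\sigma(\cdot,w)$ is a local homeomorphism of $X$ fixing $0$. Define

$$\varphi(z,w,\lambda)=e^\lambda\sigma(\theta(z),w)$$

on a product of two small open balls and $\mathbb R$. This domain is analytically diffeomorphic to a Euclidean space. The map $\varphi$ is a submersion where $z\ne0$, is open where $z=0$, and is onto $X$. By Lemma 2.1(i) with $\rho=0$, it satisfies MLMP.

Conversely, let $\varphi$ be an analytic lift with MLMP. It is open, and $Z_{\mathbb C}$ is rationally connected by part (i). Suppose $X\setminus\{0\}$ is disconnected. By openness, $\varphi^{-1}(0)$ disconnects a ball around a preimage of $0$. This proper analytic subset therefore contains a piece of a smooth hypersurface $\{s=0\}$. Near a general point of that piece, $\varphi=s^j\psi$ with $\psi$ analytic and nowhere zero. The directions of $\varphi$ near this point stay close to a single point of $Z(\mathbb R)$. Since $\dim Z>0$, the map $\varphi$ is not open there, a contradiction. □

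# Chapter 5. Conclusions and future directions

For real varieties with dense nonsingular points, we have shown the following:

- An analytic lift with a smooth matching regularizer exists exactly when the real fibres of a resolution are connected by chains of locally bounded size (Thm. 1.1).
- If two real points of a fibre are joined by no chain, then no order of criticality on any smooth lift rules out false points above it (Thm. 1.2).
- For cones over smooth projective varieties as in Thm. 1.3, an analytic lift with MLMP exists exactly when the base is rationally connected and the punctured cone is connected.

Several questions remain open.

- Our regularizer decreases to zero as $\mu\to-\infty$. When can $(\varphi,\rho)$ be chosen proper, as it is for bounded-rank matrices? This is what a convergent algorithm would need.
- Which varieties, beyond these cones, have an analytic lift with MLMP and no regularizer?
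- Our use of compactness gives no bound on $m$ or on $\dim M$. Can they be bounded in terms of the degree and dimension of $V$ and the size of the chains?
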